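# Optimal Open-Loop Routing with Rational Rates Is Either Balanced or Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Customers arrive one per unit of time and are routed, without state information, to $K$ parallel single-server queues so as to minimize the average expected workload. Altman, Gaujal and Hordijk deduced from multimodularity that, if the vector $p$ of routing rates is balanceable, a balanced sequence is optimal at these rates for all stationary service times. We show that every other positive rational vector $p$ is universal, in the following sense. There are two words with letter frequencies $p$ such that, for any nonempty binary subshift $Y$, suitable stationary ergodic service times make a policy optimal if and only if each queue sees, up to errors of frequency zero, the concatenations of these words prescribed by $Y$. In particular, there are three G/G/1 queues for which every optimal policy has rates $(1/2,1/3,1/6)$ and positive entropy. The service times in this result are dependent and may vanish. For i.i.d. service times we prove a weaker statement: at each such $p$, policies of any given bounded period, and hence billiard sequences, can all fail to be optimal among the policies with rates $p$.

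**Keywords** Multimodular functions, balanced sequences, open-loop routing, subshifts, ergodic optimization.

## 1 Introduction

Multimodularity explains why evenly spaced decisions are optimal in queues controlled without state information. Hajek [5] introduced the notion and proved that a balanced sequence is the best way to admit a given fraction of the customers to an exponential server. Altman, Gaujal and Hordijk [1] built a general theory for average costs, which covers the workload of a G/G/1 queue with stationary service times, and applied it to routing. Their routing theorem identifies an optimal policy when the vector $p$ of rates is *balanceable*, that is, when all $K$ queues can receive balanced inputs at once. This always holds for $K=2$, but it is exceptional for $K\ge3$ [2]. According to Fraenkel's conjecture, for which Tan and Zhang [11] recently announced a proof, there is for each $K\ge 3$ only one balanceable vector with distinct entries, up to order.

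What replaces balanced sequences for the other vectors has remained open; the question is stated explicitly by Anselmi, Gaujal and Nesti [3]. The closest results are approximate. Hordijk and van der Laan [6] bound the waiting time of a periodic policy through a combinatorial index, and obtain billiard sequences with a small index. In [3], periodic policies are shown to be asymptotically optimal when each queue is replicated many times. One could still hope for an exact structure theorem: some class of regular sequences (periodic, billiard, or merely of zero entropy) which always contains an optimal policy.

The purpose of this paper is to show that there is no such class at any positive rational vector which is not balanceable. For such a vector, and for deterministic arrivals, Theorem 5.1 gives a fixed code by two words through which every nonempty binary subshift describes the optimal policies of some system of G/G/1 queues with stationary ergodic service times. For rational rates, the hypothesis of the routing theorem of [1] is thus the exact boundary between one policy which is always optimal and arbitrarily complicated optimal policies. No classification of the balanceable vectors is used.

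The proof has three parts. We first show that a failure of balance makes some multimodular cost prefer a period longer than the denominator of $p$. The optimal sequence then has several phases. We next force transitions between these phases to occur, in such a way that their positions carry free bits. Finally we show that the workload can impose any shift-invariant closed constraint on these bits. The first part alone gives a weaker result for i.i.d. service times (Theorem 5.2). We do not treat irrational rates, and we do not prove universality for i.i.d. service times.

Realization theorems are known when the cost can be chosen freely; see Radin [10] and Jenkinson [7]. Here the cost is a sum of multimodular functions, each of which sees one queue only, and for $K=2$ this excludes such a theorem. We use the correspondence between multimodularity and submodularity in the partial sums [9]. Our transitions are modelled on the discommensurations of Aubry and Le Daeron [4]. The form of the dichotomy was suggested by the theorem of Thapper and Živný [12] on finite-valued constraint problems, which is not used in the proofs.

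## 2 Properties of local costs

Throughout, $p=(p_1,\dots,p_K)$ is a vector of positive rationals with sum $1$, and $q$ is a positive integer with $qp\in\mathbb Z^K$. A *routing sequence* is an element $a$ of $\{1,\dots,K\}^{\mathbb Z}$. The *input* of queue $j$ is the binary sequence $a^j_n=1[a_n=j]$.

**Definition 2.1.** *The vector $p$ is balanceable if there are a routing sequence $a$ and reals $\theta_j$ such that $a_n^j=\lfloor np_j+\theta_j\rfloor-\lfloor (n-1)p_j+\theta_j\rfloor$ for all $n$ and $j$.*

For example, $(1/2,1/3,1/6)$ is not balanceable, since a residue class modulo $2$ meets every residue class modulo $3$.

### 2.1 General properties

Let $T$ be the shift. A *law* is a shift-invariant probability measure on routing sequences; $\mathbf E$ and $\mathbf P$ refer to such a law. A periodic sequence is identified with the uniform law on its orbit.

A function is *local* if it depends on finitely many coordinates, and has *range* $R$ if it depends only on the coordinates $1,\dots,R$. We write $g(n)$ for $g(T^na)$. Two local functions are *equivalent* if they have the same mean under every law. A law *minimizes* $g$ if it minimizes $\mathbf Eg$.

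**Lemma 2.1.** *Let $f$ and $g$ be local.*

*(a) If $\mathbf Ef\ge0$ for every law, then the sums of $f(n)$ over intervals are bounded below, uniformly in the interval and in the sequence.*

*(b) For all small $\varepsilon>0$, the laws which minimize $f+\varepsilon g$ are those which minimize $\mathbf Eg$ among the laws minimizing $f$.*

*Proof.* (a) Repeat the interval periodically. The sum over a period is nonnegative, and it differs from the original sum by bounded boundary terms.

(b) Both means are linear functions of the marginal of the law on a fixed interval. These marginals form a polytope, that of the normalized circulations on a de Bruijn graph. ∎

### 2.2 Maxima and multimodularity

Let $b$ be the input of queue $j$. Its *counting function* $A$ is given by $A(0)=0$ and $A(n)-A(n-1)=b_n$. A *height* of $b$ is a function
$$x(n)=np_j-A(n)+\text{constant}.$$
We write $x_j$ when the queue must be specified. A function is called *affine* if it is equivalent to a function of $b_1$ alone. For instance, $x(m)-x(m')$ is affine.

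**Definition 2.2.** *A maximum with points $m_1<\dots<m_s$ is a function of $b$ of the form*
$$M=\max_{1\le k\le s}\big(x(m_k)+c_k\big)-x(0),\qquad c_k\in\mathbb R .$$
*The cone $\mathcal C$ consists of the local functions of $b$ which are equivalent to an affine function plus a nonnegative combination of maxima. Its members of range $R$ form the cone $\mathcal C_R$. A cost is a function $f(a)=\sum_jf_j(a^j)$ with all $f_j\in\mathcal C$.*

A maximum is submodular in $x$ and unchanged when a constant is added to $x$, so it is multimodular in $b$.

**Lemma 2.2.** *(a) If $\phi$ is convex, then $\phi(x(m)-x(m'))$ is an affine function plus a nonnegative combination of maxima with two points.*

*(b) $\mathcal C_R$ has nonempty interior in the space of all functions of $b$ of range $R$.*

A *batch* is a finite list $\beta=(\beta_1,\dots,\beta_r)$ of nonnegative integers. Put $\bar\beta_i=\beta_1+\dots+\beta_{i-1}$ and
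$$c_\beta=\sum_{l=1}^r\beta_l\Big[\max_{1\le i\le l}\big(A(\bar\beta_l)-A(\bar\beta_i)-l+i\big)+\frac{\beta_l+1}{2}\,b_1\Big].\tag{1}$$
Section 5 shows that $c_\beta$ measures the workload caused by $r$ consecutive customers with service times $\beta$. Let $\mathcal Q\subset\mathcal C$ consist of the local functions equivalent to an affine function plus a nonnegative combination of functions $c_\beta$. A *queueing cost* is a cost with all $f_j\in\mathcal Q$.

**Lemma 2.3.** *For every maximum $M$ there is a nonnegative combination $M'$ of maxima, each using a proper subset of the points of $M$, such that $M+M'/\Lambda\in\mathcal Q$ for every integer $\Lambda\ge1$.*

Both lemmas are proved in Appendix A.

## 3 Periodic optimal sequences for non-balanceable rates

From now on, $p$ is not balanceable. In particular $q\ge K\ge3$.

### 3.1 Breaking the period

By Lemma 2.2(a), $Q_m=\sum_j(x_j(m)-x_j(0))^2$ is a cost.

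**Lemma 3.1.** *There are a finite set $\mathcal M$ of positive integers and a periodic routing sequence with rates $p$ for which the mean of $\sum_{m\in\mathcal M}Q_m$ is strictly smaller than for every $q$-periodic sequence with rates $p$.*

*Proof.* Under a law with rates $p$, $\mathbf EQ_r$ is the sum over $j$ of the variances of the number of letters $j$ in a window of length $r$. Hence
$$\mathbf EQ_r\ge\kappa_r:=\sum_j\{rp_j\}(1-\{rp_j\}),$$
where $\{\cdot\}$ is the fractional part. Equality means that these numbers are always $\lfloor rp_j\rfloor$ or $\lceil rp_j\rceil$.

Let $Z$ be a period of a sequence which minimizes the mean of $Q_1+\dots+Q_q$ among the $q$-periodic sequences with rates $p$. Suppose that it achieves $\kappa_r$ for all $r\le q$. Then each of its heights has oscillation less than $1$. Taking $x_j(0)=0$, the counting function of queue $j$ is $\lfloor np_j-\min x_j\rfloor$, so $p$ is balanceable. Therefore $\mathbf EQ_r>\kappa_r$ for some $r\le q$.

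For $0\le l<q$, let $v_l$ be a word of length $r$ in which the letter $j$ occurs
$$\lfloor l/q+r(p_1+\dots+p_j)\rfloor-\lfloor l/q+r(p_1+\dots+p_{j-1})\rfloor$$
times, as in Hajek's rounding [5]. This number is $\lfloor rp_j\rfloor$ or $\lceil rp_j\rceil$, and its average over $l$ is $rp_j$. Consider the sequence with period $Z^kv_0Z^kv_1\cdots Z^kv_{q-1}$, which has rates $p$, and put $m=kq+r$.

A window of length $m$ starting in the block $Z^k$ before $v_l$ has the same letter counts as $Z^kv_l$. The other windows have frequency $r/m$, and $Q_m$ is bounded on them. So the mean of $Q_m$ tends to $\kappa_r$ as $k\to\infty$, while the means of $Q_1,\dots,Q_q$ tend to their values for $Z$. On $q$-periodic sequences with rates $p$ we have $Q_m=Q_r$. Thus $\mathcal M=(\{1,\dots,q\}\setminus\{r\})\cup\{m\}$ works for large $k$. ∎

**Lemma 3.2.** *There are a multiple $N$ of $q$ and an $N$-periodic routing sequence $z$ with rates $p$, not $q$-periodic, with the following property. Let $\mathcal Z$ be the set of routing sequences whose $j$th input is a shift of $z^j$ for every $j$. Then some cost is minimized exactly by the laws carried by $\mathcal Z$.*

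*Proof.* Let $N$ be a multiple of $q$ and of the period of the sequence in Lemma 3.1. The laws minimizing $Q_N$ are those carried by the $N$-periodic sequences with rates $p$. Using Lemma 2.1(b) repeatedly, minimize next $\sum_{m\in\mathcal M}Q_m$, and then, for each queue, finitely many members of $\mathcal C_N$ which span the functions of range $N$.

The minimizing laws of the resulting cost give each input the same marginal of length $N$. They include a periodic orbit $z$, which is not $q$-periodic by Lemma 3.1. So they are carried by $\mathcal Z$. Conversely, all laws on $\mathcal Z$ have the same cost. ∎

### 3.2 Transitions between phases

Choose a nonempty set $J$ of queues, of smallest size, such that no $z^j$ with $j\in J$ is $q$-periodic, but $\sum_{j\in J}a^j$ is $q$-periodic for some $a\in\mathcal Z$. The set of all $j$ for which $z^j$ is not $q$-periodic has these two properties, so $J$ exists.

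**Definition 3.1.** *A transition is a routing sequence which agrees with a member of $\mathcal Z$ near $-\infty$ and with a member of $\mathcal Z$ near $+\infty$ (its tails), and which satisfies*
$$x_j^+(n)=x_j^-(n-q)\qquad(j\in J,\ n\in\mathbb Z).$$
*Here $x_j^\pm$ are the $N$-periodic functions which agree with its height $x_j$ near $\pm\infty$.*

For $j\in J$, the functions $x_j^+$ and $x_j^-$ are different and have the same mean.

There is a transition whose inputs outside $J$ are $N$-periodic. Indeed, take $a\in\mathcal Z$ as in the definition of $J$, and delay by $q$ all its letters from $J$ at positive times. This frees $q\sum_{j\in J}p_j$ slots in $\{1,\dots,q\}$, which we fill with $qp_j$ letters $j$ for each $j\in J$.

A *defect* of queue $j$ is a window of length $N+1$ of its input which is not a factor of $z^j$. On a stretch without defects, the input is a shift of $z^j$, determined by any $N$ consecutive letters, and the height is $N$-periodic.

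A local function $f=\sum_jf_j(a^j)$ is *normalized* if each $f_j$ vanishes on all shifts of $z^j$. This can always be arranged by subtracting from $f_j$ a constant and a function $u\circ T-u$, with $u$ of range $N$. For $R>N$, this operation preserves the interior of $\mathcal C_R$. For a normalized $f$ and a transition $v$, put
$$H_f(v)=\sum_{n\in\mathbb Z}f(T^nv).$$

It is essential in the next lemma that $\ell$ does not depend on $R$.

**Lemma 3.3.** *There is an integer $\ell>N$ such that, for every large enough $R$, some normalized cost $f$ has the following properties.*

*(i) $\mathbf Ef\ge0$ for every law, and each $f_j$ lies in the interior of $\mathcal C_R$.*

*(ii) $H_f$ attains its minimum over the transitions.*

*(iii) Every minimizing transition has $N$-periodic inputs outside $J$. After a shift, it agrees with its tails outside $(-\ell,\ell)$.*

*Proof.* Call a normalized cost *admissible* if it is minimized exactly by the laws on $\mathcal Z$. Lemma 3.2 provides one.

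*Step 1: perturbations.* Let $f$ be admissible, and let $\operatorname{def}(v)$ be the total number of defects of $v$. By Lemma 2.1(b), the mean of $f$ stays nonnegative when we subtract a small multiple of the indicators of defects. Lemma 2.1(a) then gives $H_f\ge c\operatorname{def}-C$ with $c>0$.

For any normalized $g$ we have $|H_g|\le C_g\operatorname{def}$, and $H_g$ takes finitely many values on each set $\{\operatorname{def}\le d\}$. So $H_f$ attains its minimum, and its minimizers have boundedly many defects. Moreover, if $g$ is a normalized cost and $\varepsilon$ is small, then $f+\varepsilon g$ is admissible, and its minimizing transitions are those which minimize $H_g$ among the minimizers of $H_f$.

*Step 2: the queues outside $J$.* Add to $f$ a large multiple of $\sum_{j\notin J}(x_j(N)-x_j(0))^2$. This term takes nonnegative integer values and vanishes along some transition, while $H_f$ is bounded below. So the new cost is admissible, and all its minimizing transitions have $N$-periodic inputs outside $J$.

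*Step 3: intermediate phases.* Let $y_j$ be the height of $z^j$ with mean zero. Put
$$S_j(n)=\frac1N\sum_{k=0}^{N-1}x_j(n+k),\qquad F_{j,i}(n)=\max_{0\le k<N}\big(x_j(n+k)-y_j(k+i)\big),$$
and, for a multiple $m$ of $N$,
$$g_m=\sum_{j\in J}\Big[(S_j(m)-S_j(0))^2+\sum_{i=0}^{N-1}|F_{j,i}(m)-F_{j,i}(0)|\Big].$$
This function is normalized. If $\mathrm{Var}_j(n)$ denotes the variance of the list $x_j(n),\dots,x_j(n+N-1)$, then for every integer $m$,
$$(S_j(m)-S_j(0))^2=\frac1{N^2}\sum_{k,l=0}^{N-1}(x_j(m+k)-x_j(l))^2-\mathrm{Var}_j(m)-\mathrm{Var}_j(0).\tag{2}$$
Let $g'$ be the normalization of $2\sum_{j\in J}[\mathrm{Var}_j(0)+\sum_i(F_{j,i}(0)-x_j(0))]$, which does not depend on $m$. By (2) and the identity $|F-F'|=2\max(F,F')-F-F'$, the function $g_m+g'$ is a normalized cost.

Call a position $n$ of a transition *foreign* if, for some $j\in J$, the height $x_j$ agrees on $[n,n+N)$ with a height $y'\notin\{x_j^-,x_j^+\}$ of a shift of $z^j$. By the triangle inequality, the sum of $g_m$ over the class of $n$ modulo $m$ is at least
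$$\sum_{j\in J}\sum_i|F^+_{j,i}(n)-F^-_{j,i}(n)|,\tag{3}$$
where $F^\pm$ are computed from $x^\pm$. The sum of (3) over all classes is $m\kappa$, where $\kappa$ depends neither on $m$ nor on the transition.

If $n$ is foreign, the sum over its class exceeds (3) by at least $N^{-2}$. To see this, give $x_j^\pm$ mean zero, and note that $x_j-x_j^\pm$ is integer valued.

- If the mean of $y'$ is not zero, then $S_j$ is not constant on the class, and it takes values in $\frac1N\mathbb Z$.
- If the mean of $y'$ is zero, then $y'(n+k)=y_j(k+i)$ for some $i$ and all $k$. So $F_{j,i}(n)=0$, whereas $F^\pm_{j,i}(n)=\max(x_j^\pm-y')\ge1$. The excess is then at least $2$.

A fixed minimizer of $H_f$ has $H_{g_m}\le m\kappa+O(1)$ as $m\to\infty$, and $H_{g'}$ is bounded on the minimizers of $H_f$. Hence, in those which also minimize $H_{g_m+g'}$, at most $C$ classes contain a foreign position, with $C$ independent of $m$. Fix $m>C$ and add a small multiple of $g_m+g'$ to $f$. Now no minimizer has more than $C$ consecutive foreign positions.

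*Step 4: conclusion.* Suppose that a minimizer $v$ has, between two of its defects, a very long stretch without defects in any queue. By Step 3, each $x_j$ with $j\in J$ equals $x_j^-$ or $x_j^+$ there. Let $J'\subset J$ be the set of queues for which it equals $x_j^+$. The periodic extension of the stretch is a routing sequence, obtained from the left tail by delaying the inputs in $J'$ by $q$. So the sum of these inputs is $q$-periodic, and the choice of $J$ gives $J'=\emptyset$ or $J'=J$.

Assume $J'=\emptyset$; the other case is symmetric. Let $v_1$ follow $v$ up to the stretch and the left tail afterwards. Let $v_2$ follow the left tail up to the stretch and $v$ afterwards. Then $v_2$ is a transition, and $H_f(v)=H_f(v_2)+\sum_nf(T^nv_1)$. The last sum is positive, because repeating the defects of $v_1$ with a long period gives a law not carried by $\mathcal Z$. This contradicts the minimality of $v$.

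Since minimizers have boundedly many defects, (iii) holds for some $\ell$. For $R$ larger than the range of $f$, add a small normalized cost whose components are interior to $\mathcal C_R$. This gives (i), and by Step 1 it preserves (ii) and (iii) with the same $\ell$. ∎

## 4 The optimality of coded sequences

Fix a multiple $\Delta\ge10\ell$ of $N$, and then $R\ge1000K\Delta$ and $f$ as in Lemma 3.3. Let $h=\min H_f$, and let $w$ be a minimizer shifted as in (iii). For $j\in J$, let $w_j$ be the height of $w^j$ whose tails have mean zero, and put $e_j=\sum_nf_j(T^nw^j)$. Thus $h=\sum_{j\in J}e_j$. The set of slots given to $J$ by $w$ is $N$-periodic by (iii), and comparing the two tails shows that it is $q$-periodic.

Let $t\equiv q\pmod N$ be a large integer. *Constants in this section, including those in $O(\cdot)$, depend neither on $t$ nor on the law.*

### 4.1 Upper bounds

For $\xi\in\{0,1\}^{\mathbb Z}$, put
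$$\tau_r=rt+\Delta o_r,\qquad (o_{3k},o_{3k+1},o_{3k+2})=(0,\,3,\,1+\xi_k).$$

**Definition 4.1.** *The coded sequence $a(\xi)$ has the input $w^j$ for $j\notin J$. For $j\in J$ it has the height*
$$x_j(n)=w_j(n-\tau_r),\qquad \tau_{r-1}+\ell\le n\le\tau_{r+1}-\ell .$$
*The set of all shifts of the inputs $a^j(\xi)$ is denoted by $X_j$. A law is coded if $a^j\in X_j$ almost surely for all $j$.*

The formulas agree on their overlaps because $\tau_{r+1}-\tau_r\equiv q\pmod N$. They define a routing sequence because $q$ divides every $\tau_r$.

Say that a gap $t+i\Delta$ has *offset* $i$. The offsets of the gaps $\tau_{r+1}-\tau_r$ form a concatenation of the triples $(3,-1,-2)$ and $(3,-2,-1)$. The sums of one, two and three consecutive gaps lie respectively in
$$\mathcal D_1=t+\Delta\{3,-1,-2\},\quad \mathcal D_2=2t+\Delta\{2,1,-3\},\quad\mathcal D_3=3t+\Delta\{0,1,-1\}.\tag{4}$$
Conversely, (4) characterizes these concatenations. Indeed, $\mathcal D_2$ excludes two equal consecutive offsets, and $\mathcal D_3$ excludes $(3,-1,3)$, $(3,-2,3)$, $(-1,-2,-1)$ and $(-2,-1,-2)$.

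**Lemma 4.1.** *Let $g$ depend only on the differences between values of $x_j$ on $[-L,L]\cup[t-L,t+L]$, where $t\ge100(L+\Delta)$. Then $g$ has the same mean under all coded laws.*

*Proof.* For $j\notin J$, the set $X_j$ is a single orbit. For $j\in J$, the sum of $g(n)$ over $\tau_r-t/2\le n<\tau_{r+1}-t/2$ depends only on the gap $\tau_{r+1}-\tau_r$. Each of the three gaps occurs once per $3t$ slots. ∎

Queue $j\in J$ has a *wall* at $\tau$ if its input on the block $[\tau-2\ell,\tau+2\ell]$ is a copy of $w^j$ on $[-2\ell,2\ell]$. Let $I_j(\tau)$ be the indicator of this event. The defects of $w^j$ form a nonempty set, and they all lie in $[-2\ell,2\ell]$. So $w^j$ has exactly one wall.

Let $s_j(n)$ be the average $S_j(n)$ computed from $w_j$. It vanishes outside $[-2\ell,2\ell]$, but not identically, since $w_j$ is not $N$-periodic. Hence $\rho_j(i)=\sum_ns_j(n)s_j(n+i)$ vanishes for $|i|>4\ell$, and $\rho_j(i)<\rho_j(0)$ for $i\ne0$.

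We use three penalties. For every $j$, let $G_j$ be the indicator that $a^j_1\cdots a^j_R$ is not a factor of $w^j$. For $j\in J$, let
$$P_j=\Big(x_j(0)-\max_{m\in\mathcal D_1}x_j(-m)\Big)^++\Big(x_j(0)-\max_{m\in\mathcal D_1}x_j(m)\Big)^+,$$
$$\Gamma_j=\sum_{k=1}^3\sum_{m\in\mathcal D_k}\big(S_j(0)-S_j(-m)\big)^2-12\rho_j(0)I_j(0).$$
Write $G$, $P$, $\Gamma$ for their sums over the queues.

Suppose that $x_j(\tau+i)=x_j(\tau-\gamma+i)=w_j(i)+\text{constant}$ for $|i|\le R/3$, where $|\gamma-kt|\le33\Delta$. Then
$$\sum_{|n-\tau|\le40\Delta}\ \sum_{m\in\mathcal D_k}\big(S_j(n)-S_j(n-m)\big)^2=6\rho_j(0)-2\sum_{m\in\mathcal D_k}\rho_j(\gamma-m).\tag{5}$$
At most one term of the last sum is nonzero. So (5) equals $4\rho_j(0)$ if $\gamma\in\mathcal D_k$, and otherwise it exceeds this value by at least a constant $c_0>0$.

**Lemma 4.2.** *Under a coded law, $\mathbf Ef=h/t$ and $\mathbf EG=\mathbf EP=\mathbf E\Gamma=0$.*

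*Proof.* The walls of queue $j\in J$ have frequency $1/t$, and each contributes $e_j$ to the sum of $f_j$. Clearly $G=0$. If $\tau_r$ is the wall nearest to $n$, then
$$x_j(n)=x_j(n-\tau_r+\tau_{r-1})=x_j(n-\tau_r+\tau_{r+1}),$$
so $P=0$. The squares in $\Gamma_j$ vanish at distance more than $40\Delta$ from the walls, and by (5) they add up to $12\rho_j(0)$ for each wall. ∎

### 4.2 Lower bounds

Consider now an arbitrary law. A *fault* is a position $n$ with $G(n)+P(n)>0$. Let $\varphi$ be the probability of a fault at $0$. Since $G$ and $P$ are integer valued,
$$\mathbf E(G+P)\ge\varphi.\tag{6}$$

**Lemma 4.3.** *Let $j\in J$.*

*(a) Consider a stretch in which every window of length $R$ of $a^j$ is a factor of $w^j$. At distance at least $2R$ from its ends, the following hold. Every defect lies in the block of a wall. Walls are more than $R/2$ apart. A window of length $R$ containing a defect of the wall at $\tau$ agrees with $T^{-\tau}w^j$.*

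*(b) Suppose that there is no fault within $10R$ of $n$ or $n-t$, and no wall of queue $j$ within $5\Delta$ of either. Then $x_j(\nu)=x_j(\nu-t)$ for $|\nu-n|\le N$.*

*(c) Suppose that $\tau$ is a wall, and that there is no fault within $11R$ of $\tau$ or $\tau-t$. Then there is a unique wall $\tau^-$ within $11\Delta$ of $\tau-t$, its predecessor, and*
$$x_j(\tau+i)=x_j(\tau^-+i)=w_j(i)+\text{constant},\qquad|i|\le R/3.$$
*The same holds with $\tau+t$ in place of $\tau-t$, and defines the successor.*

*Proof.* (a) The window of length $R$ centred at a defect is a factor of $w^j$ with a defect at its centre. So it contains the whole block of a wall. Two defects in a common window of length $R$ are at most $4\ell$ apart, and therefore belong to the same wall. The rest of such a window is determined by periodicity.

(b) The height is $N$-periodic within $4\Delta$ of $n$ and of $n-t$. So $P_j(\nu)=0$ gives $x_j(\nu)\le x_j(\nu-t)$, and $P_j(\nu-t)=0$ gives the reverse inequality.

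(c) If there were no such wall, (b) would apply at $\tau\pm6\Delta$, and $x_j$ would be $N$-periodic within $10\Delta$ of $\tau-t$. This would give $w_j(6\Delta+i)=w_j(-6\Delta+i)$ for $|i|\le N$, whereas the two tails of $w_j$ differ. By (a) the wall $\tau^-$ is unique, and the heights around both walls are copies of $w_j$ up to constants. Part (b) at $\tau+20\Delta$ shows that the two constants agree. ∎

Call a position $n$ *sound* if there is no fault within $20R$ of any $n+kt$ with $|k|\le4$. The unsound positions have frequency $O(\varphi)$. A sound wall $\tau$ has three successive predecessors. Let $\gamma_k(\tau)$ be its distance to the $k$th one. The wall is *good* if it is sound and $\gamma_k(\tau)\in\mathcal D_k$ for $k=1,2,3$. Let $\chi$ be the total frequency, over $j\in J$, of the walls which are not good.

**Lemma 4.4.** *We have $\mathbf E\Gamma\ge c_0\chi-O(\varphi)$. Moreover, for $j\in J$,*
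$$\mathbf E\big[(\gamma_1(0)-t)\,1[0\text{ is a sound wall of queue }j]\big]=O(\chi).\tag{7}$$

*Proof.* Apply (5) to each sound wall and to $k=1,2,3$. The intervals of summation of distinct walls of a queue are disjoint. So each sound wall compensates its term $-12\rho_j(0)$, with a surplus of at least $c_0$ if it is not good. The unsound walls have frequency $O(\varphi)$. This proves the first claim.

For a sound wall $\tau$, put $U(\tau)=3\Delta$ if its last gap has offset $3$. Put $U(\tau)=2\Delta$ or $\Delta$ if its last two gaps have offsets $(3,-1)$ or $(3,-2)$ respectively. Put $U=0$ in all other cases. If $\tau$ and its first two predecessors are good, the exclusions listed after (4) give
$$\gamma_1(\tau)-t=U(\tau)-U(\tau^-).$$
The predecessor map is injective and commutes with the shift. Hence this identity holds for all sound walls outside a set of frequency $O(\chi)$. Also, every sound wall is the predecessor of a sound wall, outside a set of frequency $O(\chi)$. All terms are bounded, so (7) follows by telescoping. ∎

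**Lemma 4.5.** *We have $t\,\mathbf Ef\ge h-O(\varphi+\chi)$. If $\varphi=\chi=0$ and $t\,\mathbf Ef=h$, then the law is coded.*

*Proof.* We concentrate the cost of each wall at its centre, by setting
$$\tilde f(n)=f(n)+\sum_{j\in J}\Big[e_jI_j(n)-\sum_\tau I_j(\tau)f_j(T^{n-\tau}w^j)\Big].$$
This local function is equivalent to $f$, and has the same sum along every transition. By Lemma 4.3(a) and the normalization of $f$,
$$\tilde f(n)=\sum_{j\in J}e_jI_j(n)\quad\text{if $G$ vanishes within $5R$ of $n$.}\tag{8}$$
Let $B(n)=\sum_{\nu=n-t}^{n-1}\tilde f(\nu)$. Then $\mathbf EB=t\,\mathbf Ef$, and $B\ge-O(1)$ by Lemma 2.1(a).

Call $n'$ *clear* if it is sound and no queue has a wall within $20\Delta$ of $n'$ or $n'-t$. For such a position, keep the sequence between $n'-t$ and $n'$, and continue it $N$-periodically on both sides. By Lemma 4.3(b), and since $t\equiv q\pmod N$, the result $v$ is a transition.

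Near the two ends and beyond them, a window of length $R$ of $v^j$ either has no defect or has defects of a single wall. It is therefore a factor of $w^j$. So (8) applies to both sequences within $2R$ of the ends, and to $v$ beyond them. At the remaining positions the values of $\tilde f$ agree by locality. Consequently
$$B(n')=H_f(v)\ge h.\tag{9}$$

For $j\in J$ define the bounded function
$$\Theta_j(n)=\sum_{\tau\text{ sound wall of queue }j}\big(1[\tau<n]-1[\tau^-+t<n]\big).$$
Only a wall within $11\Delta$ of $n$ can contribute, so $\Theta_j$ vanishes at clear positions. The contributions of one wall add up, over $n$, to $t-\gamma_1(\tau)$. Thus $\mathbf E\Theta_j=O(\chi)$ by (7).

Suppose that all positions within $R$ of $n$ are sound; this fails with probability $O(\varphi)$. In the interval $(n,n+R/4]$, at most $2K$ walls can prevent a position from being clear, and each affects at most $41\Delta$ positions. So this interval contains a clear position $n'$. By (8), $B(n')-B(n)$ counts the walls in $[n,n')$ minus those in $[n-t,n'-t)$, with weights $e_j$. The latter walls are predecessors of sound walls, by Lemma 4.3(c). Hence
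$$B(n)=B(n')+\sum_{j\in J}e_j\Theta_j(n)\ \ge\ h+\sum_{j\in J}e_j\Theta_j(n).\tag{10}$$
Taking expectations proves the first claim.

Assume now that $\varphi=\chi=0$ and $\mathbf EB=h$. Almost surely there is no fault, all walls are good, and (10) is an equality. By (9), the transition attached to each clear position is then a minimizer. By Lemma 3.3(iii) it has at most one wall in each queue of $J$, and it has at least one because its tails differ.

Given a wall $\tau$, take a clear $n'$ in $(\tau,\tau+R/4]$. A wall of the same queue strictly between $\tau^-$ and $\tau$ would lie beyond $\tau^-+R/2>n'-t$. It would be a second wall of this transition. So the predecessor of each wall is the previous wall. The gaps satisfy (4), and therefore $a^j\in X_j$ for $j\in J$. For $j\notin J$ this follows from $G_j=0$. ∎

### 4.3 Optimality of the coded sequences

**Theorem 4.1.** *For all large $t\equiv q\pmod N$, there is a queueing cost $c^*$ which is minimized exactly by the coded laws.*

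*Proof.* Let $c=f+\delta(G+P)+\varepsilon\Gamma$. We first check that $c$ is a cost when $\delta$ and $\varepsilon$ are below a threshold independent of $t$.

Use $(u-v)^+=\max(u,v)-v$ in $P_j$, and (2) in $\Gamma_j$. Up to equivalence and affine terms, $P_j$ is the sum of two maxima with four points and of a function of range $R$ independent of $t$. Likewise, $\Gamma_j$ is a nonnegative combination of maxima with two points, plus a function of range $R$ independent of $t$. Since $f_j$ is interior to $\mathcal C_R$, it absorbs small multiples of these two functions and of $G_j$.

By (6) and Lemmas 4.4 and 4.5,
$$\mathbf Ec\ \ge\ \frac ht+\delta\varphi+\varepsilon(c_0\chi-C\varphi)-\frac{C}{t}(\varphi+\chi).$$
Fix $\delta$, then $\varepsilon\le\delta/2C$, and then take $t$ large. The coefficients of $\varphi$ and $\chi$ are now positive. By Lemmas 4.2, 4.4 and 4.5, the minimum of $\mathbf Ec$ is $h/t$, and it is attained exactly by the coded laws.

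Apply Lemma 2.3 to each maximum occurring in $c$. We obtain a cost $c'$ such that $c+c'/\Lambda$ is a queueing cost for every $\Lambda$. Each maximum in $c'$ is affine, or has points independent of $t$, or uses some of the points of a maximum from $P_j$. For large $t$, Lemma 4.1 shows that $c'$ has the same mean under all coded laws. By Lemma 2.1(b), we can take $c^*=c+c'/\Lambda$ with $\Lambda$ large. ∎

Fix such a $t$. For $j\in J$, the walls show that each element of $X_j$ can be written in a unique way as $T^na^j(\xi)$ with $0\le n<3t$. Under a coded law, the sequence $\xi$ read in this way from queue $j$ is stationary, and for any local function $g$ of $a^j$,
$$\mathbf Eg=\frac1{3t}\,\mathbf E\,\hat g(\xi),\qquad\text{where }\ \hat g(\xi)=\sum_{n=0}^{3t-1}g(T^na^j(\xi)).$$
The next lemma says that, on the bits $\xi$, multimodularity is no longer a restriction.

**Lemma 4.6.** *Let $j\in J$, and let $\psi$ be a local function of $\xi$ with the same value at the two constant sequences. There is $g\in\mathcal Q$ such that $\mathbf Eg(a^j)=\mathbf E\psi(\xi)$ under every coded law.*

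*Proof.* The height of $a^j(\xi)$ is $x^0(n)+\sum_k\xi_k\,d(n-3tk)$, where $x^0$ is $3t$-periodic and
$$d(n)=w_j(n-2t-2\Delta)-w_j(n-2t-\Delta).$$
The function $d$ is integer valued, nonzero, and supported in $[2t,2t+3\Delta]$. Its sum telescopes to zero, because the tails of $w_j$ have the same mean. Let $A^0$ be the counting function for $\xi=0$, and define on $\mathbb Z^2$
$$D(n,\lambda)=1[d(n)-A^0(n)<\lambda]-1[-A^0(n)<\lambda].$$
Since $\sum_\lambda D(n,\lambda)=-d(n)$, the finitely supported function $D$ has sum zero and takes both signs.

Let $\Omega\subset\mathbb Z$ be finite, with $|\Omega|\ge2$. For $k\in\Omega$ take $v_k=(m_k,\lambda_k)\in\mathbb Z^2$ with $|m_k|\le3\Delta$, and consider
$$M=\max_{k\in\Omega}\big(x_j(3tk+m_k)-p_jm_k-\lambda_k\big)-x_j(0).$$
Up to an additive constant,
$$\hat M(\xi)=\sum_{n=0}^{3t-1}\max_{k\in\Omega}\big(\xi_kd(n+m_k)-A^0(n+m_k)-\lambda_k\big).$$
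This is a multilinear polynomial in $(\xi_k)_{k\in\Omega}$. For integers $i_k\le L$ we have $\max_ki_k=L-\sum_{\lambda\le L}\prod_k1[i_k<\lambda]$. So the coefficient of $\prod_{k\in\Omega}\xi_k$ is
$$-\sum_{v\in\mathbb Z^2}\ \prod_{k\in\Omega}D(v+v_k).\tag{11}$$

This coefficient can be given either sign. If $|\Omega|=2$, the sum in (11) is the autocorrelation of $D$, which is positive at the origin and has total zero. If $|\Omega|\ge3$, take for two of the $v_k$ the lexicographically smallest and largest points of the support of $D$. Only $v=0$ then contributes, and the other $v_k$ can be chosen in the support so as to produce either sign. In both cases a common translation gives $|m_k|\le3\Delta$.

By Lemma 2.3, $g=M+M'$ belongs to $\mathcal Q$, and each maximum in $M'$ involves a proper subset of $\Omega$. So $\hat g$ also has the top coefficient (11).

Moreover, $\hat g$ has the same value at the two constant sequences. For these the height is $3t$-periodic, so each point $3tk+m_k$ can be replaced by $m_k$, and Lemma 4.1 applies.

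Subtract from $3t\psi$ nonnegative multiples of such polynomials $\hat g$, so as to remove its monomials in order of decreasing degree, down to degree two. The remainder has degree at most one and has equal values at the two constant sequences. Its linear coefficients therefore add up to zero, and its mean is a constant. Constants belong to $\mathcal Q$. ∎

Encode a bit $y$ by the block $0\,y\,1^{N-2}$. Let $u_y$ be the restriction of $a(\xi)$ to $(-\Delta,3tN-\Delta]$ when $\xi_0\cdots\xi_{N-1}$ is this block. The words $u_0$ and $u_1$ have the same length, and letter frequencies $p$. A concatenation of blocks gives the corresponding concatenation of these words. The factor $10$ marks the boundaries of the blocks, so the concatenation can be decoded from any single input $j\in J$.

A *subshift* is a nonempty closed shift-invariant set $Y\subset\{0,1\}^{\mathbb Z}$. Let $X_j(Y)$ be the set of all shifts of the $j$th inputs of the sequences $\cdots u_{y_0}u_{y_1}u_{y_2}\cdots$ with $y\in Y$.

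**Theorem 4.2.** *For every subshift $Y$ there is a sequence of queueing costs $c^{(k)}$ such that a law minimizes all of them if and only if $a^j\in X_j(Y)$ almost surely for every $j$. If $Y$ has finite type, one cost suffices.*

*Proof.* Let $Y'$ be the subshift generated by the block encodings of the elements of $Y$. For $k\ge N$, let $\psi_k$ be the indicator that $\xi_1\cdots\xi_k$ is not a factor of $Y'$. It equals $1$ at both constant sequences. Let $g_{j,k}$ be given by Lemma 4.6, and put
$$c^{(k)}=c^*+\varepsilon_k\sum_{j\in J}g_{j,k}(a^j).$$
By Lemma 2.1(b), for small $\varepsilon_k$ this cost is minimized exactly by the coded laws with $\mathbf E\psi_k=0$ in every queue of $J$. These conditions hold for all $k$ if and only if each of these queues reads an element of $Y'$ almost surely. If $Y$ has finite type, so does $Y'$, and one large $k$ is enough. ∎

## 5 Application to routing in parallel queues

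One customer arrives at each time $n=1,2,\dots$, and a *policy* $a=(a_1,a_2,\dots)$ sends it to queue $a_n$. Each queue has one server, works in FIFO order and is initially empty. The $k$th customer sent to queue $j$ has service time $\sigma^j_k\ge0$. Let $V^j_n$ be the workload of queue $j$ just after the arrival at time $n$. The objective is to minimize
$$g(a)=\limsup_{n\to\infty}\frac1n\sum_{\nu=1}^n\sum_{j=1}^K\mathbf E_\sigma V^j_\nu .$$

For stationary service times, the expected workloads are multimodular and satisfy the standing assumptions of [1]. When $p$ is balanceable, it follows that the sequence of Definition 2.1 is optimal among the policies with rates $p$; see [1, Lemma 3.3, inequality (31) and Theorem 5.1]. We now treat the other case.

### 5.1 Stationary service times

**Theorem 5.1.** *Let $p$ be a positive rational probability vector which is not balanceable. There are two words $u_0,u_1$ of equal length, with letter frequencies $p$, whose concatenations can be decoded from the input of a single queue, and which have the following property.*

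*For every subshift $Y\subset\{0,1\}^{\mathbb Z}$ there are $K$ mutually independent stationary ergodic sequences of nonnegative integer service times, with all moments finite, for which the following are equivalent.*

*(i) The policy $a$ minimizes $g$ over all policies.*

*(ii) For every $j$, each finite word which is not a factor of $X_j(Y)$ has frequency zero in $a^j$.*

*In particular, $u_{y_1}u_{y_2}\cdots$ is optimal for every $y\in Y$, and every optimal policy has rates $p$. If $Y$ has finite type, the service times can be taken to be functions of finite Markov chains.*

*Proof.* Take the words and the costs $c^{(k)}$ of Theorem 4.2. The batch $(1)$ has $c_{(1)}=b_1$, and $\sum_ja^j_1=1$. Adding the same large multiple of $b_1$ in every queue therefore makes the affine terms nonnegative multiples of $c_{(1)}$, and changes the total by a constant. So, up to a constant, $c^{(k)}$ is equivalent to a finite sum
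$$\sum_{j}\sum_\beta\pi^{(k)}_{j,\beta}\,c_\beta(a^j),\qquad \pi^{(k)}_{j,\beta}\ge0 .$$
Append to each batch as many zeros as the sum of its entries. This does not change $c_\beta$. Let $|\beta|$ be the resulting length.

Choose $\lambda_k>0$ so small that $\pi_{j,\beta}=\sum_k\lambda_k\pi^{(k)}_{j,\beta}$ satisfies $\sum_\beta\pi_{j,\beta}4^{|\beta|}<1$ for all $j$. Give the batch $(0)$ the additional weight needed to reach $\sum_\beta\pi_{j,\beta}|\beta|=1$. Let $\sigma^j$ be the stationary concatenation of independent batches, drawn with probabilities proportional to $\pi_{j,\beta}$. A batch $\beta$ then starts at any given index with probability $\pi_{j,\beta}$. This sequence is regenerative and ergodic, and its moments are finite. When only one cost is used, it is a function of a finite Markov chain.

We compute the workload of one queue. Let $\alpha_k$ be its arrival times and $A$ its counting function. Because of the appended zeros, each batch finds the queue empty. If $\beta$ starts at customer $k+1$, then customer $k+l$ enters service at time $\max_{i\le l}(\alpha_{k+i}+\bar\beta_l-\bar\beta_i)$. This customer is thus waiting at time $n$ exactly when
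$$\min_{i\le l}\big(A(n-\bar\beta_l+\bar\beta_i)-i\big)<k\le A(n)-l .$$
The number of such $k$ is the $l$th maximum in (1), evaluated at time $n-\bar\beta_l$.

The customer contributes $\beta_l$ to the workload at each such time, and $\beta_l(\beta_l+1)/2$ in total during its service. The shifts in time, and the batches cut by the origin or by the horizon, produce an error $O(\sum_\beta\pi_{j,\beta}|\beta|^3)$. Hence
$$\sum_{\nu=1}^n\sum_j\mathbf E_\sigma V^j_\nu=\sum_{\nu=1}^n\Phi(T^\nu a)+O(1),\qquad\Phi(a)=\sum_{j}\sum_\beta\pi_{j,\beta}\,c_\beta(a^j).$$

The series converges uniformly, so $\Phi$ is continuous. Therefore $g(a)$ is the largest mean of $\Phi$ under a limit point of the empirical measures of $a$. These limit points are laws.

The costs $c^{(k)}$ have common minimizing laws, and all $\lambda_k$ are positive. So the laws minimizing $\Phi$ are exactly those of Theorem 4.2. Condition (ii) says that every limit point is such a law. It is satisfied by $u_{y_1}u_{y_2}\cdots$ for $y\in Y$, so it is equivalent to (i). ∎

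**Remark 5.1.** The rates are not constrained in Theorem 5.1. Since the optimal policies have rates $p$, they are also the solutions of the problem with prescribed rates $p$. Condition (ii) is stated queue by queue because the cost sees only the separate inputs.

**Corollary 5.1.** *Let $p$ be as in Theorem 5.1, for example $p=(1/2,1/3,1/6)$. There are stationary ergodic service times for which optimal policies exist and have rates $p$, and every limit point of the empirical measures of every optimal policy has positive entropy. In particular, every optimal policy has exponentially many factors of length $n$.*

*Proof.* By Krieger's theorem [8], every ergodic automorphism of a nonatomic Lebesgue space with entropy less than $\log2$ is isomorphic to a uniquely ergodic binary subshift. Take such a subshift $Y$ with entropy $\eta>0$. For $j\in J$, the set $X_j(Y)$ carries a single invariant measure, of entropy $\eta/|u_0|$. By Theorem 5.1 it is the $j$th marginal of every limit point. ∎

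### 5.2 Independent service times

A billiard sequence with rates $p$ lists the labels $j$ of the points $(k+\theta_j)/p_j$ in increasing order, with ties broken by a fixed priority. For rational $p$, it is periodic, and the common denominator of $p$ is a period.

**Theorem 5.2.** *Let $p$ be a positive rational probability vector which is not balanceable, and let $n_0\ge1$. There is a distribution with finite support such that, for $K$ identical queues with i.i.d. service times of this distribution, no policy of period at most $n_0$ and no billiard sequence is optimal among the policies with rates $p$.*

*Proof.* Apply Lemma 3.1 with $q$ divisible by $n_0!$, and let $L=\max\mathcal M$. Let $\sigma$ be uniform on $\mathcal M$ with probability $\eta$, and $0$ otherwise. The waiting time of the $k$th customer of a queue is
$$W_k=\max_{0\le i<k}\big(\sigma_{k-1}+\dots+\sigma_{k-i}-\alpha_k+\alpha_{k-i}\big).$$
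It equals $\sum_{i\ge1}(\sigma_{k-i}-\alpha_k+\alpha_{k-i})^+$ unless, for some $i$, at least $\max(2,i/L)$ of the $i$ previous service times are positive. For small $\eta$ and a given $i$, this has probability at most $(eL\eta)^{\max(2,i/L)}$. Both expressions are $O(i)$ for the largest such $i$. So the expected difference is $O(\eta^2)$, uniformly in $k$.

The number $(m-\alpha_k+\alpha_{k-i})^+$ counts the windows of length $m$ which contain both customers. Summed over all pairs of customers, it gives the mean of $\binom{A(m)}2$ per unit of time. Each customer contributes $\sigma_kW_k+\sigma_k(\sigma_k+1)/2$ to the total workload, and $\sigma_k$ is independent of $W_k$. Hence, for periodic policies with rates $p$,
$$g(a)=C(\eta)+\frac{\eta^2\bar m}{2|\mathcal M|}\sum_{m\in\mathcal M}\mathbf EQ_m+O(\eta^3),$$
where $\bar m$ is the average of $\mathcal M$, and $C(\eta)$ does not depend on $a$. For small $\eta$, the sequence of Lemma 3.1 is thus strictly better than each of the finitely many $q$-periodic policies with rates $p$. ∎

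## A Appendix: proofs of Lemmas 2.2 and 2.3

*Proof of Lemma 2.2.* (a) The difference $x(m)-x(m')$ takes finitely many values. On these, $\phi$ is a polynomial of degree at most one plus a nonnegative combination of functions $(\,\cdot-c)^+$. Moreover $(x(m)-x(m')-c)^+=\max(x(m)-c,x(m'))-x(m')$.

(b) Since $\mathcal C_R$ is a convex cone, it suffices to show that it spans the space. Let $A^*$ be the counting function of a binary word of length $R$, and put $d_s=A^*(s)-A(s)$ for $0\le s\le R$. The indicator that $b_1\cdots b_R$ is this word equals
$$\sum_{k\le R+1}\ \prod_{s=0}^R\big(1[d_s\le k]-1[d_s+1\le k]\big)=-\sum_{\Omega\subset\{0,\dots,R\}}(-1)^{|\Omega|}\max_{0\le s\le R}\big(d_s+1[s\in\Omega]\big).$$
The right-hand side is a linear combination of maxima of range $R$. ∎

*Proof of Lemma 2.3.* Changing the constants $c_k$, write $M=\max_k(c_k-A(m_k))$. Then
$$M=\int_0^1\max_k\big(\lfloor c_k+\theta\rfloor-A(m_k)\big)\,d\theta$$
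is a finite convex combination, so we may assume that the $c_k$ are integers. As $A$ is nondecreasing, we may delete dominated terms and assume $c_1<\dots<c_s$. Up to equivalence and affine terms, we may also assume $m_1=0$ and $c_1=1$.

Take the batch of length $c_s$ with $\beta_{c_k}=m_{k+1}-m_k$ for $k<s$, with $\beta_{c_s}=\Lambda$, and with all other entries zero. Then $\bar\beta_i=m_{k+1}$ for $c_k<i\le c_{k+1}$. So
$$\max_{i\le c_k}\big(i-A(\bar\beta_i)\big)=\max_{k'\le k}\big(c_{k'}-A(m_{k'})\big)=:M_k .$$
By (1), $c_\beta$ equals $\Lambda M+\sum_{k<s}(m_{k+1}-m_k)M_k$ plus an affine function. The sum over $k<s$ is the required $M'$. ∎
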